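# A Hierarchy of Sublinear Communication Thresholds in Distributed Sequential Testing on Infinite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite alphabets and a positive alternative distribution, one bit from a sensor yields the same fixed-length Stein exponent as any sublinear number of bits. We show that no sublinear budget plays this role on infinite alphabets. Let $b(N)$ be nondecreasing and at least of order $\log N$, with $b(N)/N$ decreasing to zero. We construct two mutually absolutely continuous memoryless hypotheses, with equal marginals and finite divergence, whose communication threshold for $N$ samples has order $b(N)$. With $o(b(N))$ bits the exponent is zero, even for sequential tests with stop-feedback. A constant multiple of $b(N)$ bits gives nearly the centralized exponent. Consequently, the two limits in the model of Salehkalaibar and Tan need not commute, and the number of one-bit requests needed can be any positive power of the block size. For a Gaussian member of the family, we also find the exact fixed-length exponent for every number of messages.

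## I. Introduction

In distributed hypothesis testing [2], a sensor observes $X^N$ and describes it to a decision center that observes $Y^N$. The center must decide whether the pairs are drawn i.i.d. from $P_{XY}$ or from $Q_{XY}$. The Stein exponent is the best decay rate of the type-II error probability when the type-I error probability is at most $\epsilon$.

For finite alphabets, Han [3] showed that a single bit achieves

$$
\min_{\tilde P_{XY}:\ \tilde P_X=P_X,\ \tilde P_Y=P_Y} D(\tilde P_{XY}\|Q_{XY}). \tag{1}
$$

Shalaby and Papamarcou [4] proved that $o(N)$ bits achieve no more when $Q_{XY}>0$. Refinements treat exponentially small type-I error [5] and second-order terms [6]. Recent work covers noisy links with sublinear resources [7] and quantum observations [8]. In [7], too, the exponent does not depend on how fast the sublinear budget grows. Converse bounds that depend only on the rate, such as those in [9], cannot separate two sublinear budgets.

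Salehkalaibar and Tan [1] introduced a sequential version. Samples arrive in blocks of size $k$, each block is followed by a zero-rate message, and the center stops the sensor after $n$ blocks on average. They let $n\to\infty$ and then $k\to\infty$, and state that the exponent is again (1) for finite alphabets with $Q_{XY}>0$. They also remark that the order of the two limits is important [1, Remark 1].

This paper asks how much that order can matter, and how large $n$ must be before the inner limit takes effect. For any regular growth rate $b$ from logarithmic to nearly linear, we construct a source on infinite alphabets whose exponent becomes positive when the total communication reaches order $b(nk)$. The upper and lower bounds match up to constant factors. Quantizing the source gives strictly positive distributions on finite alphabets with the same threshold, up to any prescribed horizon. We know of no earlier pair of simple memoryless hypotheses with finite divergence whose Stein exponent is zero under one unbounded sublinear budget and positive under another.

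The achievability scheme sends a modular sum, an idea of Körner and Marton [10] that Haim and Kochman [11] applied to testing. The main work is the converse, where the blowing-up argument of [1], [4] is unavailable. Our source has one-sided jumps spread over many scales, as in the hard distributions for the greater-than problem [12]. We find a scale that the test does not monitor by pigeonholing in the manner of Bourgain [13]. We then treat the acceptance probability as a bounded analytic function of the noise parameters. This step is related to Razborov's polynomial method [14] and to the estimates on short intervals in [15].

## II. System Model

Logarithms are natural. Let $\mathcal X$ and $\mathcal Y$ be measurable spaces, and let $n,k\ge1$ and $L\ge2$ be integers. The pairs $(X_i,Y_i)$ are i.i.d. with law $P=P_{XY}$ under $\mathcal H=0$ and $Q=Q_{XY}$ under $\mathcal H=1$.

In round $t\ge 1$, the sensor sends $M_t=f_t(X^{tk})\in\{1,\dots,L\}$. The center computes $g_t(M_1,\dots,M_t,Y^{tk})\in\{0,1,\star\}$. The symbol $\star$ requests another round, and the other two symbols end the test with that decision. Let $T$ be the round of the decision, and let $\alpha$ and $\beta$ be the type-I and type-II error probabilities.

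**Definition 1.** For $\epsilon\in(0,1)$, let

$$
\theta_\epsilon(n,k,L)=\sup\frac1{nk}\log\frac1\beta ,
$$

where the supremum is over tests with $\alpha\le\epsilon$ and $\max\{\mathbb E_P[T],\mathbb E_Q[T]\}\le n$.

**Remark 1.** The regime of [1] is $\liminf_k\liminf_n\theta_\epsilon(n,k,L_k)$ with $\log L_k=o(k)$. For finite alphabets with $Q>0$, the order of the limits does not affect whether the exponent is positive. Han's bit attains (1) whenever $nk\to\infty$. If (1) is zero, truncating $T$ and applying [4] gives exponent zero in either order.

**Definition 2.** A function $b:\mathbb Z^+\to[1,\infty)$ is *admissible* if $b(1)=1$, $b$ is nondecreasing, $b(N)/N$ is nonincreasing with limit $0$, and $\log N=O(b(N))$.

Examples are $1+\log N$ and $N^a$ for $0<a<1$.

We now define the source $\mathsf S(b,\mu,p)$ for admissible $b$, $\mu>0$ and $p\in[0,1)$. Let $G=(\mathbb R/2\pi\mathbb Z)^2$ and $\iota(x)=(x,\sqrt2\,x)\in G$. Take three independent random variables: $S$ uniform on $G$, $W$ standard normal, and a *label* $V\in\mathbb Z^+$ with

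$$
\Pr[V\ge v]=b(v)/v,\qquad v\in\mathbb Z^+ .
$$

Given $V=v$, and independently of $(S,W)$, the *jump* $J$ equals $0$ with probability $1-p$. With probability $p$ it is drawn from the density

$$
\frac{1}{b(v)\,x},\qquad v\le x\le v e^{b(v)}. \tag{2}
$$

The observations are

$$
X=(S,V),\qquad Y=S+\iota(Z),\qquad
Z=\begin{cases}W,&\mathcal H=0,\\ W+\mu+J,&\mathcal H=1.\end{cases} \tag{3}
$$

One may think of $S$ as the phases of two incommensurate carriers and of $Z$ as a delay. The sensor knows how large a jump each sample could carry, and the center does not.

The law of $X$ is the same under both hypotheses, and $Y$ is uniform under both. Hence (1) equals zero. Given $V$, the variable $Z$ has a positive density under each hypothesis, so $P$ and $Q$ are mutually absolutely continuous. Under $Q$ this density is at least $1-p$ times that of $W+\mu$, so

$$
D(P\|Q)\le\frac{\mu^2}{2}+\log\frac1{1-p}. \tag{4}
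$$

For $m=(m_1,m_2)\in\mathbb Z^2$, put $\xi(m)=m_1+\sqrt2\,m_2$. These *frequencies* are dense in $\mathbb R$, and

$$
m\cdot Y-m\cdot S\equiv\xi(m)Z\pmod{2\pi}. \tag{5}
$$

## III. Main Results

The first theorem locates the communication threshold of the source.

**Theorem 1.** Consider $\mathsf S(b,\mu,p)$ with $b$ admissible, $\mu>0$ and $0<p<1$. For every $\epsilon\in(0,1)$ and $\gamma>0$ there are positive constants $c,C,N_0$ such that, for all $n,k,L$ with $nk\ge N_0$:

- (a) if $n\log L\le c\,b(nk)$, then $\theta_\epsilon(n,k,L)\le\gamma$;
- (b) if $n\log L\ge C\,b(nk)$, then $\theta_\epsilon(n,k,L)\ge\mu^2/2-\gamma$, and a test with $T=n$ achieves this bound.

*Proof:* Part (b) is proved in Section III-A and part (a) in Section III-B. ∎

By (4), the value $\mu^2/2$ is arbitrarily close to the centralized Stein exponent $D(P\|Q)$ when $p$ is small. The theorem has the following consequences for the order of limits.

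**Corollary 1.** Fix $\mu>0$ and $p,\epsilon\in(0,1)$.

(i) For every admissible $b$,

$$
\liminf_{n\to\infty}\theta_\epsilon(n,k,2)\ge\frac{\mu^2}2\ \text{ for every }k,
\qquad
\lim_{k\to\infty}\theta_\epsilon(n,k,2)=0\ \text{ for every }n .
$$

(ii) Let $a>0$ and $b(N)=N^{a/(1+a)}$. As $k\to\infty$, the exponent $\theta_\epsilon(n_k,k,2)$ tends to $0$ if $n_k/k^a\to0$. Its limit inferior is at least $\mu^2/2$ if $n_k/k^a\to\infty$.

(iii) Let $\log L_k=o(k)$, and let $(n_k)$ be any sequence of positive integers. There is an admissible $b$ for which $\max_{n\le n_k}\theta_\epsilon(n,k,L_k)\to0$.

*Proof:* Part (i) holds because $b(N)\to\infty$ and $b(N)=o(N)$. In (ii), we have $n/b(nk)=(n/k^a)^{1/(1+a)}$.

For (iii), put $R_k=k^{-1}\log L_k$ and $e(N)=\sup\{\sqrt{R_k}:kn_k\ge N\}$, so that $e(N)\to0$. Let $\bar b$ be the least concave majorant of $\max\{Ne(N),\sqrt N\}$ on the nonnegative integers. It is nonnegative, concave and $o(N)$, so $b=\bar b/\bar b(1)$ is admissible. For $n\le n_k$,

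$$
\frac{n\log L_k}{b(nk)}\le\bar b(1)\sqrt{R_k}\to0 .
$$

Theorem 1(a) now applies. ∎

The threshold also occurs under the assumptions of [1], over arbitrarily long ranges of sample sizes.

**Corollary 2.** Fix the parameters and constants of Theorem 1. For every integer $N_1$ there are strictly positive pmfs $P,Q$ on finite alphabets, with equal marginals and satisfying (4), for which (a) holds whenever $nk\ge N_0$ and (b) holds whenever $N_0\le nk\le N_1$. The alphabets depend on $N_1$, but $c,C,N_0$ do not.

*Proof:* See the end of Section III-A. ∎

When the jumps are removed, a bounded number of messages gives a positive exponent, and we can compute it exactly.

**Theorem 2.** For the source $\mathsf S(b,\mu,0)$, every $L\ge2$ and every $\epsilon\in(0,1)$,

$$
\lim_{k\to\infty}\theta_\epsilon(1,k,L)=\frac{\mu^2}{2}\left(\frac{L-2+\epsilon}{L-\epsilon}\right)^{2}.
$$

*Proof:* See Section V. ∎

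The constraint $n=1$ forces $T=1$, so this is a fixed-length exponent. It increases with every additional message, and it depends on $\epsilon$. As $\epsilon\to0$, one bit gives exponent zero, while three messages give one ninth of the centralized exponent.

### A. Proof of Achievability for Theorem 1

Fix a small $\delta>0$. We first describe a test that uses $N$ samples and one message, where $N$ is large.

The sensor splits the samples into consecutive groups of size $g=\lfloor\delta N/b(N)\rfloor$, the last possibly shorter. It discards every group that contains a label $V_i\ge N$. Let $I$ be the set of remaining indices. Describing $I$ takes one bit per group, hence at most $2b(N)/\delta+1$ bits.

Each group is discarded with probability at most $\delta$, independently of the others. The number of discarded samples thus has mean at most $\delta N$ and variance at most $gN=o(N^2)$. So $|I|\ge(1-2\delta)N$ with probability tending to one.

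Put $\Pi_0=2\mu N+N^2e^{b(N)}$, and choose $m$ such that $\Pi=2\pi/\xi(m)$ lies in $[\Pi_0,2\Pi_0]$. Along with $I$, the sensor sends

$$
\frac1{\xi(m)}\sum_{i\in I}m\cdot S_i \pmod \Pi ,
$$

rounded with error at most $\delta N/2$. This takes $\lceil\Pi/(\delta N)\rceil$ values. Since $\log N=O(b(N))$, the whole message takes at most $e^{C_\delta b(N)}$ values, for a constant $C_\delta$.

By (5), the center can now estimate $\Sigma=\sum_{i\in I}Z_i$ modulo $\Pi$. We use only that its error is at most $\delta N$. The center declares $0$ if $|I|\ge(1-2\delta)N$ and the estimate is within $2\delta N$ of $\Pi\mathbb Z$. Under $P$, we have $|\Sigma|\le\delta N$ with probability tending to one, so $\alpha\to0$.

Under $Q$, condition on the labels and jumps, and suppose that $|I|\ge(1-2\delta)N$. By (2),

$$
(1-2\delta)\mu N\le\sum_{i\in I}(\mu+J_i)\le\Pi-\mu N .
$$

Acceptance requires $\Sigma$ to be within $3\delta N$ of $\Pi\mathbb Z$. It therefore requires $|\sum_{i\in I}W_i|\ge((1-2\delta)\mu-3\delta)N$, and

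$$
\beta\le2\exp\!\Big(-\tfrac N2\big((1-2\delta)\mu-3\delta\big)^2\Big).
$$

In the model of Section II, apply this test to the first $n'=\lceil(1-\delta)n\rceil$ blocks, so that $N=n'k$. Send its message during rounds $n',\dots,n$. There are at least $\delta n$ such rounds, so the message fits if $n\log L\ge(C_\delta/\delta)\,b(nk)$. Taking $\delta$ small proves (b).

*Proof of Corollary 2:* Partition $G$ into small congruent squares, and replace $S$ and $Y$ by the centers of their squares. Replace $V$ by $\min\{V,N_1\}$, and drop label values of probability zero.

The line $\iota(\mathbb R)$ is dense in $G$, and $Z$ has a positive density given $V$. Hence both resulting pmfs are strictly positive. Their marginals agree, and (4) holds by data processing. Part (a) persists because a test for the quantized source is also a test for the original one.

For $N\le N_1$, the scheme above uses the labels only through the events $\{V_i\ge N\}$, and it uses finitely many vectors $m$. For small enough squares, quantization adds at most $\delta N/2$ to the error of the estimate. The analysis is therefore unchanged. ∎

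### B. Proof of Converse for Theorem 1

The converse rests on a lemma about *rectangles*, that is, measurable sets $A\times B$ with $A\subseteq\mathcal X^N$ and $B\subseteq\mathcal Y^N$.

**Lemma 1.** Consider $\mathsf S(b,\mu,p)$ with $0<p<1$. For every $\gamma>0$ there is $c_1>0$ such that, for all sufficiently large $N$ and every rectangle,

$$
P^N(A\times B)\ge e^{-c_1b(N)}\quad\Longrightarrow\quad Q^N(A\times B)\ge e^{-\gamma N}.
$$

*Proof:* See Section IV. ∎

Take any test allowed by Definition 1. Let $d=\lceil2/(1-\epsilon)\rceil$ and $N=dnk$. By Markov's inequality, the event that the test declares $0$ within $dn$ rounds has $P$-probability at least $(1-\epsilon)/2$.

Split this event according to the values of $f_1,\dots,f_{dn}$. This gives at most $L^{dn}$ rectangles, so one of them has $P^N$-probability at least $\frac{1-\epsilon}{2}L^{-dn}$.

Let $c_1$ be the constant of Lemma 1 for $\gamma/d$, and put $c=c_1/(2d)$. If $n\log L\le c\,b(nk)$, then $dn\log L\le c_1b(N)/2$. For large $nk$ we also have $\log\frac2{1-\epsilon}\le c_1b(N)/2$. The lemma gives $\beta\ge e^{-\gamma N/d}=e^{-\gamma nk}$, which proves (a).

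**Remark 2.** Suppose that the center may also return an $L$-ary message in every round. Splitting by the full transcript gives at most $L^{2dn}$ rectangles. So (a) still holds, with $c$ halved.

## IV. Proof of Lemma 1

We change the conditional law of $Z$ given $V$ in three steps, keeping a lower bound on the probability of $A\times B$. The first step adds large positive jumps at the samples with large labels and enlarges the Gaussian variance. The second adds the drift of the alternative and cancels its mean by shortening those jumps. The third restores the variance. We then compare the resulting law with $Q$.

We use the two-constants theorem [16, Sec. 4.3] in the following form.

**Fact.** Let $\Omega\subset\mathbb C$ be an open disc or half-plane, and let $I\subset\Omega$ be a compact interval of positive length. There is a positive harmonic function $\omega$ on $\Omega\setminus I$, the harmonic measure of $I$, such that every analytic $H$ on $\Omega$ with $|H|\le1$ satisfies

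$$
|H(w)|\le\Big(\max_I|H|\Big)^{\omega(w)},\qquad w\in\Omega\setminus I. \tag{6}
$$

### A. Constants and Notation

It suffices to prove the lemma with $e^{-5\gamma N}$ in the conclusion. Put $C_1=\max\{2/p,\,1/(1-p)\}$. Choose $v_0$ such that

$$
C_1^2\Pr[V>v_0]\le\gamma, \tag{7}
$$

and put $C_0=1+\mu+v_0e^{b(v_0)}$.

Let $\varphi_z$ be the centered normal density with variance $z$. For $0<z<1$,

$$
\sup_x\frac{\varphi_z(x+y)}{\varphi_1(x)}=z^{-1/2}\exp\frac{y^2}{2(1-z)} .
$$

Let $I_2=[e^{-\gamma},e^{-\gamma/2}]$. We can then choose $I_1=[\lambda_1,1]$, with $0<\lambda_1<1$, so that

$$
\lambda\varphi_z(x)+(1-\lambda)\varphi_z(x+y)\le e^{\gamma}\varphi_1(x) \tag{8}
$$

for all $\lambda\in I_1$, $z\in I_2$, $|y|\le C_0$ and $x\in\mathbb R$.

Let $\omega_1$ be the harmonic measure of $I_1$ in the disc $\{|\lambda|<2\}$, evaluated at $0$. Let $\omega_2$ be that of $I_2$ in the half-plane $\{\operatorname{Re}z>0\}$, evaluated at $2$. Set

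$$
c_1=\min\Big\{\frac1{13},\ \frac{\gamma\,\omega_1\omega_2}{48\,C_0^2}\Big\}.
$$

None of these constants depends on $N$. Now put

$$
\ell=c_1b(N),\qquad\eta=\frac{b(N)}N=\Pr[V\ge N],\qquad z_0=\frac{12C_0^2}{\eta}.
$$

Since $b(N)\to\infty$, for large $N$ we have

$$
N>v_0,\qquad\ell\ge1,\qquad66e^{6\ell}\le e^{b(N)/2},\qquad C_0/\eta+\mu\le N. \tag{9}
$$

Fix such an $N$ and a rectangle with $P^N(A\times B)\ge e^{-\ell}$.

Bold letters denote vectors of length $N$. For a real random vector $\mathbf Z$ such that $(\mathbf V,\mathbf Z)$ is independent of $\mathbf S$, write

$$
\pi(\mathbf Z)=\Pr\big[(\mathbf S,\mathbf V)\in A,\ \mathbf S+\iota(\mathbf Z)\in B\big].
$$

Fourier coefficients on $G^N$ are indexed by $\mathbf m\in(\mathbb Z^2)^N$, and $\xi_i$ denotes the frequency of the $i$th component of $\mathbf m$.

### B. Inserting Positive Jumps

Let $\mathbf W'$ and $\mathbf W''$ be independent vectors of i.i.d. centered normal variables with variance $1/2$. Define

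$$
F_{\mathbf v}(\mathbf s)=\Pr[(\mathbf s-\iota(\mathbf W'),\mathbf v)\in A]\cdot\Pr[\mathbf s+\iota(\mathbf W'')\in B].
$$

The law of $\mathbf S$ is translation invariant, so $\mathbb E F_{\mathbf V}(\mathbf S)=P^N(A\times B)\ge e^{-\ell}$. Both factors of $F$ lie in $[0,1]$. Hence, whenever $(\mathbf V,\boldsymbol\Delta)$ is independent of $(\mathbf S,\mathbf W',\mathbf W'')$,

$$
\pi(\mathbf W'+\mathbf W''+\boldsymbol\Delta)\ge\mathbb E\big[F_{\mathbf V}(\mathbf S)\,F_{\mathbf V}(\mathbf S+\iota(\boldsymbol\Delta))\big]. \tag{10}
$$

Put $\sigma_i=0$ if $V_i<N$. Otherwise put $\sigma_i=V_i\exp(U_i\,b(V_i)/2)$, where the $U_i$ are i.i.d. uniform on $[0,1]$. Let $D_0,\dots,D_N$ be i.i.d. with the triangular density $(1-|x|)_+$, and let $\mathbf W$ be standard normal. The $U_i$, the $D_i$ and $\mathbf W$ are independent of one another and of all earlier variables.

The characteristic function of $D_i$ is $q(x)=\big(\sin(x/2)/(x/2)\big)^2$. Since $|\sin 8x|\le8|\sin x|$,

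$$
0\le q(8x)\le q(x)\le q(0)=1. \tag{11}
$$

For $r>0$ and $\tau\in\mathbb R$, set

$$
K_i=\sigma_i(\tau+rD_i),\qquad\boldsymbol\Delta=\sqrt{z_0-1}\,\mathbf W+\mathbf K .
$$

Let $\psi_r(\tau)$ be the right side of (10) for this choice. It is nonnegative. It is even in $\tau$, because it is unchanged when $\boldsymbol\Delta$ is replaced by $-\boldsymbol\Delta$.

For $h>0$, define $u(r,h)=\mathbb E\,\psi_r(hD_0)$. Parseval's identity gives

$$
u(r,h)=\mathbb E\sum_{\mathbf m}|\hat F_{\mathbf V}(\mathbf m)|^2\,e^{-(z_0-1)\sum_i\xi_i^2/2}\;q\Big(h\sum_i\sigma_i\xi_i\Big)\prod_iq(r\sigma_i\xi_i).
$$

All terms are nonnegative, and the term $\mathbf m=0$ contributes at least $e^{-2\ell}$ by Jensen's inequality. Together with (11), this shows that

$$
e^{-2\ell}\le u(r,h)\le1,\qquad u(8r,h)\le u(r,h). \tag{12}
$$

For $j\ge0$, let $r_j=2\cdot8^j$ and $u_j=u(r_j,4r_j)$. By (12), there is a least $j$ with $u_{j+1}\ge u_j/2$, and it satisfies $2^j\le e^{2\ell}$. Fix $r=r_j$. Then $2\le r\le2e^{6\ell}$, and

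$$
u(r,32r)\ge u(8r,32r)=u_{j+1}\ge u_j/2 .
$$

On $[-2r,2r]$, the density of $32rD_0$ is at most $1/(32r)$, while that of $4rD_0$ is at least $1/(8r)$. This interval therefore contributes at most $u_j/4$ to $u(r,32r)$. So we can fix $\tau\in[2r,32r]$ with $\psi_r(\tau)\ge u_j/4\ge e^{-4\ell}$. By (10),

$$
\pi(\sqrt{z_0}\,\mathbf W+\mathbf K)\ge e^{-4\ell}. \tag{13}
$$

With $r$ and $\tau$ fixed, the pairs $(V_i,K_i)$ are i.i.d. We write $(V,K)$ for one of them. The factor $\tau+rD_i$ lies in $[r,33r]\subseteq[2,66e^{6\ell}]$. Conditioning on this factor and using (9), we find that, given $V=v\ge N$, the variable $K$ has a density bounded by

$$
\frac{2}{b(v)\,x}\,\mathbf 1\{2v\le x\le ve^{b(v)}\}. \tag{14}
$$

### C. Inserting the Drift

Define a random shift $\Xi$, conditionally independent of $K$ given $V$, by

$$
\Xi=\begin{cases}\mu+J,&V\le v_0,\\ \mu,&v_0<V<N,\\ -\bar\mu/\eta,&V\ge N.\end{cases}
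$$

Here $J$ has the conditional law specified in Section II, and $\bar\mu=\mathbb E[\Xi\,\mathbf 1\{V<N\}]$. On $\{V<N\}$ we have $0\le\Xi\le C_0$, so $0\le\bar\mu\le C_0$. Hence

$$
\mathbb E\,\Xi=0,\qquad\mathbb E\,\Xi^2\le C_0^2+C_0^2/\eta\le z_0/6. \tag{15}
$$

For $\lambda\in[0,1]$ and $z>0$, consider the noise

$$
Z^{\lambda,z}=\sqrt z\,W+K+\zeta\,\Xi, \tag{16}
$$

where $W$ is standard normal, $\zeta$ is Bernoulli$(\lambda)$, and each is independent of everything else. Given $V=v$, its characteristic function is

$$
\phi_v(\xi)=e^{-z\xi^2/2}\,\kappa_v(\xi)\,\big(1+\lambda\chi_v(\xi)\big), \tag{17}
$$

where $\kappa_v(\xi)=\mathbb E[e^{\mathrm i\xi K}\mid V=v]$ and $\chi_v(\xi)=\mathbb E[e^{\mathrm i\xi\Xi}\mid V=v]-1$.

Let $H(\lambda,z)=\pi(\mathbf Z^{\lambda,z})$, where the pairs $(V_i,Z_i^{\lambda,z})$ are i.i.d. Let $a_{\mathbf v}$ be the indicator of $\{\mathbf s:(\mathbf s,\mathbf v)\in A\}$. Then

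$$
H(\lambda,z)=\sum_{\mathbf m}\hat{\mathbf 1}_B(\mathbf m)\;\mathbb E\Big[\overline{\hat a_{\mathbf V}(\mathbf m)}\prod_i\phi_{V_i}(\xi_i)\Big]. \tag{18}
$$

We use (17) and (18) to define $H$ for all $\lambda\in\mathbb C$ and $\operatorname{Re}z>0$. In this range $|\phi_v|\le1+2|\lambda|$, and $\sum_{\mathbf m}|\hat{\mathbf 1}_B(\mathbf m)|\,\mathbb E|\hat a_{\mathbf V}(\mathbf m)|\le1$. So the series converges locally uniformly, and $H$ is analytic in each variable.

Apply the Cauchy–Schwarz inequality to the expectation in (18), using the independence of the labels, and then to the sum over $\mathbf m$. With Parseval's identity, this gives

$$
|H(\lambda,z)|\le\Big(\sup_{\xi\in\mathbb R}\mathbb E|\phi_V(\xi)|^2\Big)^{N/2}. \tag{19}
$$

The bound involves an average over $V$, rather than a maximum, because $B$ does not depend on the labels.

Since $\mathbb E\,\Xi=0$, we have $|\mathbb E\chi_V(\xi)|\le\xi^2\,\mathbb E\Xi^2/2$. Also $\mathbb E|\chi_V(\xi)|^2\le\xi^2\,\mathbb E\Xi^2$. For $|\lambda|\le2$, it follows from (15) that

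$$
\mathbb E|1+\lambda\chi_V(\xi)|^2\le1+6\xi^2\,\mathbb E\Xi^2\le e^{z_0\xi^2}.
$$

As $|\kappa_v|\le1$, (17) and (19) give $|H(\lambda,z_0)|\le1$ for $|\lambda|\le2$. By (13), $H(0,z_0)\ge e^{-4\ell}$. Hence (6) provides a real $\lambda\in I_1$ with

$$
H(\lambda,z_0)\ge e^{-4\ell/\omega_1}. \tag{20}
$$

### D. Restoring the Variance

Fix this $\lambda$. Now $1+\lambda\chi_v$ is a characteristic function, so (19) gives $|H(\lambda,z)|\le1$ whenever $\operatorname{Re}z>0$.

Let $\omega$ be the harmonic measure of $I_2$ in this half-plane. It is positive and harmonic on $\{\operatorname{Re}z>1\}$, and $z_0\ge2$. Harnack's inequality on $\{\operatorname{Re}z>1\}$ gives

$$
\omega(z_0)\ge\frac{\omega(2)}{z_0-1}\ge\frac{\omega_2}{z_0}.
$$

By (6) and (20), there is a real $z\in I_2$ with

$$
H(\lambda,z)\ge\exp\Big(-\frac{4\ell z_0}{\omega_1\omega_2}\Big)=\exp\Big(-\frac{48\,C_0^2c_1N}{\omega_1\omega_2}\Big)\ge e^{-\gamma N}. \tag{21}
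$$

### E. Comparison With the Alternative

Fix these values of $\lambda$ and $z$. We claim that, given $V=v$, the density of $Z^{\lambda,z}$ is at most $\rho(v)$ times the density of $Z$ under $Q$, where

$$
\rho(v)=\begin{cases}e^\gamma,&v\le v_0,\\ e^\gamma C_1,&v>v_0.\end{cases}
$$

First let $v<N$, so that $K=0$. Conditioning on $\Xi$ and applying (8) bounds the density of (16) by $e^\gamma$ times that of $W+\Xi$. For $v\le v_0$, the latter is the density under $Q$. For $v_0<v<N$, it is at most $1/(1-p)$ times the density under $Q$.

Now let $v\ge N$, and write

$$
Z^{\lambda,z}=\sqrt z\,W+\mu+K',\qquad K'=K-(\zeta\bar\mu/\eta+\mu).
$$

By (9), the subtracted amount lies in $[0,v]$. By (14), $K'$ therefore lies in $[v,ve^{b(v)}]$ and has density at most $2/(b(v)x)$, which is twice the density (2). So the law of $K'$ is at most $2/p$ times the conditional law of $J$. Finally, $\varphi_z\le e^\gamma\varphi_1$ by (8) with $y=0$. This proves the claim.

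By (7), $\mathbb E\rho(V)^2\le e^{2\gamma}(1+\gamma)\le e^{3\gamma}$. The claim and the Cauchy–Schwarz inequality give

$$
H(\lambda,z)\le\mathbb E_Q\Big[\mathbf 1_{A\times B}\prod_i\rho(V_i)\Big]\le Q^N(A\times B)^{1/2}\,e^{3\gamma N/2}.
$$

With (21), we obtain $Q^N(A\times B)\ge e^{-5\gamma N}$. ∎

## V. Proof of Theorem 2

For $0<r<\mu$, write $a=\mu-r$ and $a'=\mu+r$. The quantity $(L-1)a/a'$ is decreasing in $r$, and it equals $1-\epsilon$ at

$$
r^*=\mu\,\frac{L-2+\epsilon}{L-\epsilon}\in(0,\mu).
$$

We must show that the exponent is $(r^*)^2/2$. Let $\bar Z=k^{-1}\sum_{i\le k}Z_i$.

### A. Achievability

Fix a short compact interval, just below $r^*$, on which $1-\epsilon<(L-1)a/a'<1$. Put $w=a'/(L-1)$, so that $w>a$. The frequencies are dense, so for each $k$ we can choose $r$ in this interval and $m\in\mathbb Z^2$ with $k\,\xi(m)=2\pi/(Lw)$. Define, modulo $Lw$,

$$
\Phi_X=\frac{\sum_i m\cdot S_i}{k\,\xi(m)},\qquad\Phi_Y=\frac{\sum_im\cdot Y_i}{k\,\xi(m)}=\Phi_X+\bar Z .
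$$

The sensor sends the index $j$ of the arc $[jw,(j+1)w)$ that contains $\Phi_X$. The center declares $0$ if $\Phi_Y\in[jw,jw+a)$.

Under $P$, $\Phi_X$ is uniform and $\bar Z\to0$ in probability. The acceptance probability is $a/w+o(1)$, which exceeds $1-\epsilon$ for large $k$. Acceptance forces $\bar Z\in(-w,a)$ modulo $Lw$, and hence $\bar Z\notin[a,a']$. Thus $\beta\le2e^{-kr^2/2}$. Letting the interval approach $r^*$ proves achievability.

### B. Converse

Suppose that $\alpha\le\epsilon$ and $\beta\le e^{-kr_1^2/2}$ for infinitely many $k$, where $r_1>r^*$. We work along these $k$. Fix $r$ with $r^*<r<\min\{r_1,\mu\}$.

The vector $\mathbf Z^\perp=\mathbf Z-\bar Z\mathbf 1$ is independent of $\bar Z$ and has the same law under both hypotheses. Given $(\mathbf S,\mathbf V,\mathbf Z^\perp)$, define subsets of $\mathbb R$ by

$$
A_j=\{x:f_1(\mathbf S+\iota(x\mathbf 1),\mathbf V)=j\},\qquad
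B_j=\{y:g_1(j,\mathbf S+\iota(y\mathbf 1+\mathbf Z^\perp))=0\}.
$$

Fix a small $h>0$ and an integer $M$. Let $x$ be uniform on $[0,Mh]$, independently of everything else, and put $y=x+\bar Z$. By translation invariance, the acceptance probability under either hypothesis is $\Pr[(x,y)\in\bigcup_jA_j\times B_j]$.

Divide $[0,Mh]$ into $M$ cells of length $h$. Call a cell *heavy* for a set if their intersection has measure at least $1/k$. Put $d=\lceil a/h\rceil+1$ and $d'=\lfloor a'/h\rfloor-1$, with $h$ small enough that $d<d'$.

A *conflict* is a pair of cells $i,i'$ with $d\le i'-i\le d'$ such that, for some $j$, cell $i$ is heavy for $A_j$ and cell $i'$ is heavy for $B_j$. Points of such cells satisfy $y-x\in[a,a']$. A conflict therefore makes the conditional type-II error probability at least

$$
\frac1{Mhk^2}\sqrt{\frac k{2\pi}}\,e^{-kr^2/2}.
$$

Since $r<r_1$, the probability that a conflict exists tends to zero.

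Call a cell *good* if it is heavy for both $A_j$ and $B_j$, for some $j$. Under $P$, the points $x$ and $y$ lie in the same cell with probability tending to one. Each has density at most $1/(Mh)$. So the parts of the sets $A_j$ and $B_j$ in cells that are not heavy for them contribute at most $2L/(hk)$ to the acceptance probability. Hence

$$
1-\epsilon\le\mathbb E[\text{fraction of good cells}]+o(1). \tag{22}
$$

We bound this fraction when there is no conflict. Color each good cell with an index $j$ that makes it good. Color every other cell with any $j$ such that it is heavy for $A_j$. Such a $j$ exists once $k\ge L/h$.

If cell $i'>d'$ is good and has color $j$, then none of the cells $i'-d',\dots,i'-d$ has color $j$. These cells lie in a maximal run $\{i_1,\dots,i_2\}$ of cells without color $j$, and

$$
\max\{i_2+1,\ i_1+d'\}\le i'\le i_2+d .
$$

A run of length $g$ thus accounts for at most $\min\{d,(g+d-d')_+\}\le gd/d'$ good cells. Summed over all colors, the runs have total length $(L-1)M$. So the fraction of good cells is at most $(L-1)d/d'+d'/M$.

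In (22), let $k\to\infty$, then $M\to\infty$, and then $h\to0$. We obtain $1-\epsilon\le(L-1)a/a'$, which contradicts $r>r^*$. ∎

## VI. Conclusion

On infinite alphabets, the zero-rate regime contains a hierarchy of thresholds. Every admissible function is, up to constant factors, the communication threshold of a memoryless source, and stop-feedback does not lower its order. The iterated limit of [1] can therefore require an arbitrarily fast-growing number of requests before it takes effect.

The infinite-alphabet sources constructed here have unbounded likelihood ratios and are singular with respect to the product of their marginals. We have not determined which thresholds are possible for bounded likelihood ratios, or which occur strictly between constant and logarithmic order.
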